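# Adversarially Robust ℓ₁-Bounded Networks Pay for Every Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear classifiers, an $\ell_1$ constraint on the weights removes the polynomial dimension dependence from the Rademacher complexity of the $\ell_\infty$-robust loss. Whether it does so for neural networks has remained open, with positive evidence from surrogate losses. We show that it does not. For ReLU networks whose neurons have $\ell_1$-bounded weights, we determine the adversarial Rademacher complexity at every fixed depth, up to logarithmic factors. With $n$ samples, dimension $d$ and attack radius $\varepsilon$, it is $n^{-1/2}+\min\{\varepsilon,\sqrt{d/n}\}$ from depth three on. At depth two, the term $\varepsilon d/\sqrt n$ joins the minimum. At a constant radius, robust uniform convergence therefore needs nearly $d$ samples at accuracies for which polylogarithmically many suffice without an adversary. The lower bound rests on incremental stability: the attack encodes a trajectory of a stable dynamical system, and a shallow network certifies its endpoint by measuring the average violation of the dynamics. From depth four on, we also characterize the complexity for arbitrary perturbation sets.

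## 1 Introduction

Adversarially trained networks often fit their perturbed training data and still perform poorly on perturbed test data. In the nominal setting, a classical protection against overfitting is to bound the $\ell_1$ norm of the weights entering each neuron. The resulting generalization bounds are independent of the width and logarithmic in the input dimension (Bartlett, 1998; Golowich et al., 2018).

This constraint seems well matched to $\ell_\infty$ attacks, since it makes every layer Lipschitz in $\ell_\infty$. Yin et al. (2019) proved that for $\ell_1$-bounded linear classifiers, an attack of radius $\varepsilon$ adds only $O(\varepsilon/\sqrt n)$ to the Rademacher complexity. They proposed $\ell_1$ constraints as a route to robust generalization for networks as well. Their network bound, like that of Khim and Loh (2018), concerns a surrogate loss. For the true robust loss, Xiao et al. (2026) give an upper bound that is polynomial in the width and dimension, while their lower bound comes from linear functions. This leaves open whether the dependence on the dimension is logarithmic or polynomial.

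We settle this question with an idea that Zhang et al. (2021) used to learn robust stability certificates: if a system is incrementally stable, then an adversary who enters its dynamics is confined to a narrow tube around the nominal trajectory. We use this idea in both directions.

For upper bounds, the system is the network itself, and the tube estimate reduces the attack to finitely many perturbations. For lower bounds, we construct an incrementally stable system that looks up one entry of a large table. The attacker writes a purported trajectory of this system into unused input coordinates. A network with one hidden layer then measures the total disturbance needed to explain that trajectory. By stability, a small disturbance cannot change the endpoint, so the attack succeeds exactly when the table entry is one. The robust loss can thus memorize an arbitrary table.

### 1.1 Related Work

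**Adversarial Rademacher complexity.** Awasthi et al. (2020) treat one hidden layer, with a general bound that depends on the width. The bound of Xiao et al. (2024) scales with the Euclidean norm of the perturbed inputs, which includes $\varepsilon\sqrt d$ for $\ell_\infty$ attacks. The $\sqrt d$ lower bound of Yin et al. (2019) concerns Euclidean-type weight constraints. It reflects a mismatch of norms that is absent here. Our upper bounds follow Mustafa et al. (2022) in discretizing the perturbation set, and combine this with an entropy estimate of Rudelson and Vershynin (2006). Our main contribution is the matching lower bound. Montasser et al. (2019) separated robust from nominal uniform convergence using specially constructed classes, whereas our class is a standard one.

**Stability and learning.** Incremental input-to-state stability is due to Angeli (2002). Zhang et al. (2021) use it to bound the difference between adversarial and nominal losses uniformly. They then divide this bound by $\sqrt n$, appealing to the rule for translating a class by one fixed function. That last step is not valid for general classes, since the difference depends on the hypothesis. Here it would give an overhead of $\varepsilon/\sqrt n$, which Theorem 1 rules out. We use only their tube argument.

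**Codes and proof checking.** Lemma 5 is in effect a probabilistically checkable proof of proximity for table lookup (Ben-Sasson et al., 2006; Dinur and Reingold, 2006). The link between fault-tolerant computation and such proofs goes back to Gál and Szegedy (1995). Our encoding uses the error-reducing parity checks of Spielman (1996), nested in the manner of Kumar and Mon (2024). Cohen and Yankovitz (2024) observed that expansion near a codeword suffices for such nesting. We prove everything we need from this area and do not invoke the PCP theorem.

## 2 Problem Framework

Throughout, $n,d,L\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line, and $(t)_+=\max\{t,0\}$.

### 2.1 Nominal Networks

Let $\mathcal F_L$ be the class of functions $\mathbb R^d\to\mathbb R$ of the form
$$f(x)=W_L\big(W_{L-1}\cdots(W_1x)_+\cdots\big)_+ ,$$
where every row of every $W_l$ has $\ell_1$ norm at most one. The widths are arbitrary. Examples are pairs $(x,y)\in[-1,1]^d\times\{\pm1\}$. Other bounds on the weights and data follow by rescaling.

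For a class $\mathcal H$ of functions of examples, define
$$\mathcal R_n(\mathcal H):=\sup_{(x_i,y_i)_{i\le n}}\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(x_i,y_i),$$
where the $\sigma_i$ are independent uniform signs. We call the expectation for a fixed sample its *Rademacher average*. Golowich et al. (2018, Theorem 2) show that
$$\mathcal R_n(\mathcal F_L)\le 2\sqrt{(L+1+\log d)/n}.\tag{1}$$

### 2.2 Adversarially Robust Networks

Given a nonempty perturbation set $U\subseteq[-\frac16,\frac16]^d$, define the robust margin and its class by
$$\tilde f(x,y):=\inf_{\delta\in U}y\,f(x+\delta),\qquad \tilde{\mathcal F}_L(U):=\{\tilde f:f\in\mathcal F_L\}.$$
The adversarial Rademacher complexity is $\mathcal R_n(\tilde{\mathcal F}_L(U))$. An $\ell_\infty$ attack corresponds to $U_\varepsilon:=[-\varepsilon,\varepsilon]^d$.

A set $S\subseteq\mathbb R^M$ *$\gamma$-shatters* a set $I$ of coordinates if there are levels $(\alpha_i)_{i\in I}$ such that, for each $\sigma\in\{\pm1\}^I$, some $z\in S$ has $\sigma_i(z_i-\alpha_i)\ge\gamma$ for all $i\in I$. Let $v_S(\gamma)$ be the largest size of such an $I$. We measure the size of an attack by
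$$\Phi_n(U):=\frac1{\sqrt n}+\sup_{\gamma>0}\min\Big\{\gamma,\sqrt{v_U(\gamma)/n}\Big\}.$$
In particular, $\Phi_n(U_\varepsilon)=n^{-1/2}+\min\{\varepsilon,\sqrt{d/n}\}$.

## 3 Rademacher Complexity of Adversarially Robust Networks

We begin with the main result. All proofs are in Appendix A.

**Theorem 1 (The price of $\ell_\infty$ robustness).** *Let $0<\varepsilon\le1/6$, and put*
$$\Psi_L:=\frac1{\sqrt n}+\begin{cases}\min\{\varepsilon,\ \varepsilon d/\sqrt n,\ \sqrt{d/n}\}, & L=2,\\[2pt] \min\{\varepsilon,\ \sqrt{d/n}\}, & L\ge3.\end{cases}$$
*Then*
$$\frac{c\,\Psi_L}{\log^6 n}\ \le\ \mathcal R_n\big(\tilde{\mathcal F}_L(U_\varepsilon)\big)\ \le\ C\sqrt L\,\Psi_L\log^3(nd).$$

Up to logarithms, a constant radius multiplies the nominal rate (1) by $\sqrt d$ once $n\ge d$. From depth three on, every positive radius costs this full factor once $n\ge d/\varepsilon^2$. With one hidden layer, the overhead is only polylogarithmic when $\varepsilon\le1/d$.

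### 3.1 Upper Bounds from the Size of the Tube

Viewed as a dynamical system in the layer index, a network in $\mathcal F_L$ does not expand $\ell_\infty$ distances. This gives the following tube estimate.

**Lemma 1 (Nearby attacks have nearby margins).** *If $V\subseteq U$ is an $\eta$-net of $U$ in $\ell_\infty$, then for every $f\in\mathcal F_L$ the robust margins under $U$ and under $V$ differ by at most $\eta$.*

A finite attack costs roughly the square root of the logarithm of its cardinality. Write $\lambda(M):=\log\log(20M)$.

**Lemma 2 (Finite attacks).** *Let $V$ be finite, and let $\mathcal G$ be a class of functions $Z\times V\to[-1,1]$. Suppose that, for some $A\ge1$ and all $k$, its Rademacher average on any $k$ points is at most $\sqrt{A/k}$. Then, on any $n$ points, the class $\{z\mapsto\min_{\delta\in V}g(z,\delta):g\in\mathcal G\}$ has Rademacher average at most*
$$C\,\lambda(n|V|)\,\log n\,\sqrt{A\log(n|V|)/n}.$$

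Combining the two lemmas yields all of our upper bounds.

**Proposition 1 (Upper bounds).** *For every $U$,*
$$\mathcal R_n(\tilde{\mathcal F}_L(U))\le C\sqrt L\,\Phi_n(U)\log^3(nd).\tag{2}$$
*Moreover,*
$$\mathcal R_n(\tilde{\mathcal F}_2(U_\varepsilon))\le C\,\frac{1+\varepsilon d}{\sqrt n}\log^3(nd).\tag{3}$$

### 3.2 Matching Lower Bounds via Stability

Fix $m\ge2$ and set $\theta:=2^{-21}m^{-2}$. For bit strings, $|z-z'|$ denotes Hamming distance.

To read entry $b\in\{0,1\}^m$ of a table $s\in\{0,1\}^{2^m}$, one can repeatedly keep the half selected by the next address bit. This system is unstable, because the fraction of corrupted bits can double at each step. We stabilize it with a small number of parity checks.

**Lemma 3 (Expanding parity checks).** *For every $k\ge1$ there is a map $H:\{0,1\}^k\to\{0,1\}^q$ with $q\le k/m$, each of whose outputs is the parity of at most $16m$ inputs, such that*
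$$|H(u)-H(u')|\ge4|u-u'|\quad\text{whenever } |u-u'|\le\theta k.$$

For a string $s$ of even length, write $s^0,s^1$ for its two halves. Define encodings $E_j:\{0,1\}^{2^j}\to\{0,1\}^{\ell_j}$ by $E_0(s)=s$ and
$$E_j(s)=\big(u,H_j(u)\big),\qquad u=\big(E_{j-1}(s^0),E_{j-1}(s^1)\big),$$
where $H_j$ is the map of Lemma 3 for $k=2\ell_{j-1}$. For $j\le m$,
$$2^j\le\ell_j\le2^j(1+1/m)^j\le3\cdot2^j.$$

Given $s$ and $b=(b_m,\dots,b_1)$, the *nominal trajectory* starts at $z_m^*=E_m(s)$ and runs from $j=m$ down to $0$ according to
$$z^*_j=\big(u_j^*,H_j(u_j^*)\big),\qquad z^*_{j-1}=(u_j^*)^{b_j}.$$
It ends at $z_0^*=s_b$. A *perturbed trajectory* is any collection of bit strings $(z_j)_{j=0}^m$, $(u_j)_{j=1}^m$ of the same lengths. Its disturbances and errors are
$$r_j:=2^{1-j}\Big(\big|z_j-(u_j,H_j(u_j))\big|+\big|z_{j-1}-u_j^{b_j}\big|\Big),\qquad e_j:=2^{-j}|z_j-z_j^*|.\tag{4}$$

**Lemma 4 (The lookup system is incrementally stable).** *If $e_m+\sum_{i=1}^m r_i\le\theta$, then for all $0\le j\le m$,*
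$$e_j\le2^{-(m-j)}e_m+\sum_{i>j}2^{-(i-1-j)}r_i.$$

This is the discrete-time E-$\delta$ISS inequality of Zhang et al. (2021), with parameters $(1,\frac12,1)$. Here it holds locally around each nominal trajectory, in a normalized Hamming metric. The metric matters, because an $\ell_1$-bounded network can compute averages cheaply.

To track weights, we use *expressions*. An affine function $\langle w,x\rangle+\beta$ is an expression of depth $1$ and cost $\|w\|_1+|\beta|$. If the $g_i$ have depth $l$, then $\sum_ia_i(g_i)_+$ has depth $l+1$ and cost $\sum_i|a_i|\operatorname{cost}(g_i)$.

**Lemma 5 (One hidden layer certifies the endpoint).** *There is a depth-two expression $Q(t,\zeta)$ in $t\in\mathbb R^{\ell_m+m}$ and $\zeta\in\mathbb R^k$, where $k\le13\cdot2^m$, with cost at most $Cm^4$ and with $O(2^m)$ hidden units, such that the following holds. For every table $s$ and address $b$, with $t^*=(E_m(s),b)$:*

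1. *If $s_b=1$, then $Q(t^*,\zeta)=-1$ for some $\zeta\in\{0,1\}^k$.*
2. *If $s_b=0$, then $Q(t,\zeta)\ge1$ for all $\zeta\in\mathbb R^k$ and all $t$ with $\|t-t^*\|_\infty\le\frac12$.*
3. *In both cases, $Q(t^*,0)\ge1$.*

In the lower bound, the example supplies $b$, the weights supply $E_m(s)$, and the attacker supplies $\zeta$. A single table gives order $d$ shattered examples, at a margin of order $\varepsilon/\log^4d$.

When $\varepsilon$ is small, the example can also select one of $K$ tables at no further loss of margin. One hidden layer permits $K\approx\min\{d,\varepsilon^{-2}\}$, and two permit $K\approx\varepsilon^{-2}$. This accounts for the two cases of Theorem 1. One more layer handles attacks of any shape.

**Theorem 2 (Arbitrary attacks).** *For $L\ge4$ and every nonempty $U\subseteq[-\frac16,\frac16]^d$,*
$$\frac{c\,\Phi_n(U)}{\log^6n}\ \le\ \mathcal R_n\big(\tilde{\mathcal F}_L(U)\big)\ \le\ C\sqrt L\,\Phi_n(U)\log^3(nd).$$

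**Example 1 ($\ell_p$ attacks).** Let $U$ be the $\ell_p$ ball of radius $\varepsilon\le1/6$, with $1\le p<\infty$. If $k$ coordinates are $\gamma$-shattered, comparing two opposite sign patterns gives $\gamma k^{1/p}\le\varepsilon$. This condition is also sufficient, so $v_U(\gamma)=\min\{d,\lfloor(\varepsilon/\gamma)^p\rfloor\}$. At fixed depth $L\ge4$, the complexity is therefore, up to logarithms,
$$\frac1{\sqrt n}+\min\Big\{(\varepsilon^p/n)^{1/(p+2)},\ \sqrt{d/n}\Big\}.$$
When $d=n$, even an $\ell_1$ attack of constant radius slows the rate from $n^{-1/2}$ to $n^{-1/3}$.

## 4 Consequences for Adversarial Training

The lower bound corresponds to an actual failure of robust empirical risk minimization.

**Corollary 1 (Robust overfitting).** *Let $d\ge120$, $0<\varepsilon\le1/6$, $U=U_\varepsilon$ and $\gamma=c\varepsilon/\log^4d$. There is a distribution, robustly classified by a linear function and with inputs that vanish outside $O(\log d)$ coordinates, with the following property. For every sample of at most $d/120$ examples, some $f\in\mathcal F_2$ with $O(d)$ hidden units has:*

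- *robust margin at least $\gamma$ on every training example;*
- *nominal margin at least $\gamma$ on the whole support;*
- *robust test error at least $1/2$.*

For constant $\varepsilon$, inequality (1) gives nominal generalization at the same margin from polylogarithmically many samples. The attacks in Corollary 1 use only coordinates on which all the data are zero.

## 5 Conclusion

We determined, up to logarithms, the adversarial Rademacher complexity of $\ell_1$-bounded ReLU networks of any fixed depth. The mild dimension dependence enjoyed by linear classifiers is already lost with one hidden layer, because incremental stability lets a shallow network verify a long computation supplied by its attacker.

Our bounds leave polylogarithmic gaps and the factor $\sqrt L$ inherited from (1). They concern uniform convergence and worst-case empirical risk minimizers, and do not exclude better guarantees for particular learning rules.

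## A Proofs for Sections 3 and 4

Let $N(S,t)$ be the least size of a $t$-net of $S$ in $\ell_\infty$ with points in $S$. Rudelson and Vershynin (2006, Theorem 4.4) prove that for $S\subseteq[-1,1]^M$, $0<t<1/2$ and $0<a<1$,
$$\log N(S,t)\le Cv\log\frac{M}{vt}\,\log^a\frac{2M}{v},\qquad v=v_S(c_0at),$$
where $c_0\in(0,\frac12]$ is universal and the right side is read as zero if $v=0$. Taking $a=1/\lambda(M)$ gives the form we use:
$$\log N(S,t)\le C\,v_S\big(c_0t/\lambda(M)\big)\log(M/t).\tag{5}$$

### A.1 Proof of Lemma 1

Each $W_l$ has $\ell_\infty$ operator norm at most one, and the ReLU is $1$-Lipschitz. Hence
$$|f(x+\delta)-f(x+\delta')|\le\|\delta-\delta'\|_\infty.$$
The claim follows by taking infima. ∎

### A.2 Proof of Lemma 2

Fix $z_1,\dots,z_n$, and let $S$ be the restriction of $\mathcal G$ to the $M=n|V|$ pairs $(z_i,\delta)$. If $k$ coordinates are $t$-shattered, their Rademacher average is at least $t$. Thus $v_S(t)\le A/t^2$. By (5), and by monotonicity for $t\ge1/2$,
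$$\log N(S,t)\le CA\lambda(M)^2t^{-2}\log M,\qquad 1/n\le t\le1.$$
Taking minima over $V$ does not increase $\ell_\infty$ distances, so the same bound holds for the class of minima. Dudley's inequality bounds its Rademacher average by
$$\frac4n+\frac{12}{\sqrt n}\int_{1/n}^1\sqrt{\log N(S,t)}\,dt,$$
which gives the claim. ∎

### A.3 Proof of Proposition 1

**General attacks.** Write $\Phi=\Phi_n(U)$. Its definition gives $v_U(2\Phi)\le n\Phi^2$ and $1\le n\Phi^2\le n$.

Put $\eta=2\Phi\lambda(d)/c_0$. If $\eta\ge1/2$, then (2) follows from $|\tilde f|\le2$. Otherwise, (5) provides an $\eta$-net $V\subseteq U$ with
$$\log(n|V|)\le Cn\Phi^2\log(nd),\qquad \lambda(n|V|)\le C\log(nd).$$
By (1) and homogeneity, the functions $((x,y),\delta)\mapsto yf(x+\delta)/2$ satisfy the hypothesis of Lemma 2 with $A=C(L+\log d)$. Lemmas 1 and 2 give
$$\mathcal R_n(\tilde{\mathcal F}_L(U))\le\eta+C\Phi\log^2(nd)\sqrt{(L+\log d)\log(nd)},$$
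which proves (2).

**One hidden layer.** Let $V$ be a $1/n$-net of $U_\varepsilon$ with $|V|\le n^d$. By Lemma 1, $\tilde f(x,y)$ is within $1/n$ of
$$yf(x)+\varepsilon\min_{\delta\in V}y\,g_f(x,\delta),\qquad g_f(x,\delta):=\frac{f(x+\delta)-f(x)}\varepsilon\in[-1,1].\tag{6}$$
For $f\in\mathcal F_2$, the function $g_f$ lies in the absolutely convex hull of the functions
$$\int_0^1\langle w,\delta/\varepsilon\rangle\,\mathbf 1\{\langle w,x+\tau\delta\rangle>0\}\,d\tau,\qquad\|w\|_1\le1.$$

Fix $\tau$. Both factors are bounded by one, and each ranges over a class with Rademacher average at most $C\sqrt{d/k}$ on any $k$ points. For the first factor this is the usual linear bound. For the second it is the VC bound for halfspaces.

The identity $ab=\frac14((a+b)^2-(a-b)^2)$ and the contraction inequality give the same bound for the product. Integrating over $\tau$ and taking the absolutely convex hull preserve it up to a constant.

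Thus Lemma 2 applies to the second term of (6), with $A=Cd$ and $\log(n|V|)\le2d\log n$. Bounding the first term by (1) proves (3). ∎

### A.4 Proof of Lemma 3

If $\theta k<1$, take $q=0$. Otherwise $k\ge8m$. Split $[k]$ into $\lfloor k/(8m)\rfloor$ blocks of nearly equal size, each at most $16m$. Apply eight independent uniform permutations to obtain eight partitions. Let $H$ list the parities of all their blocks, so that $q\le k/m$.

Fix a set $I\subseteq[k]$ of size $w$, with $1\le w\le\theta k$. Reveal the $8w$ positions of its elements one at a time. Call a step a *collision* if it lands in a block already hit. Given the past, each step is a collision with probability at most $16mw/(k-w)\le32mw/k$.

The probability that some set of size $w$ has at least $2w$ collisions is therefore at most
$$\binom kw\binom{8w}{2w}\Big(\frac{32mw}k\Big)^{2w}\le\Big(128^2e^3m^2\frac wk\Big)^w\le4^{-w}.$$
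These bounds sum to less than one. Fix partitions for which none of these events occurs.

A block containing $i\ge2$ elements of $I$ accounts for $i-1\ge i/2$ collisions. So at least $8w-4w=4w$ blocks contain exactly one element of $I$. If $I$ is the set on which $u$ and $u'$ differ, the parities of all these blocks differ. ∎

### A.5 Proof of Lemma 4

We use downward induction on $j$, the case $j=m$ being trivial. Suppose the bound holds at some $j\ge1$. Then $e_j+r_j\le\theta$.

Let $D_1$ and $D_2$ be the two Hamming distances in the definition of $r_j$. By the triangle inequality,
$$|u_j-u_j^*|+|H_j(u_j)-H_j(u_j^*)|\le D_1+2^je_j\le\theta2^j\le\theta\cdot2\ell_{j-1}.$$
Lemma 3 therefore applies, and gives $4|u_j-u_j^*|\le D_1+2^je_j$. It follows that
$$|z_{j-1}-z_{j-1}^*|\le D_2+|u_j-u^*_j|\le D_1+D_2+2^{j-2}e_j.$$
Dividing by $2^{j-1}$ gives $e_{j-1}\le e_j/2+r_j$, which completes the induction. ∎

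### A.6 Proof of Lemma 5

The vector $\zeta$ lists the coordinates of all $z_j$ and $u_j$, together with a copy $\hat b$ of the address. Its length is at most $12\cdot2^m+m\le13\cdot2^m$.

**Computing the disturbances.** On Boolean inputs, the terms of $r_j$, with $\hat b$ in place of $b$, are computed by the following depth-two expressions.

- *Equality.* We have $|z-u|=(z-u)_++(u-z)_+$.
- *Selection.* The mismatch $|z-u^{\beta}|$ between a bit $z$ and the one of two bits $u^0,u^1$ selected by $\beta$ equals
$$(z-u^0-\beta)_++(u^0-z-\beta)_++(z-u^1+\beta-1)_++(u^1-z+\beta-1)_+.$$
- *Parity.* The parity of $q$ bits with sum $\Sigma$ equals
$$(\Sigma)_++2\sum_{i=1}^{q-1}(-1)^i(\Sigma-i)_+.\tag{7}$$
This has $q$ units and cost at most $4q^2$. A mismatch between a bit of $z_j$ and a bit of $H_j(u_j)$ is a parity with $q\le16m+1$.

Level $j$ has $O(2^j)$ terms of the first two kinds and $O(2^j/m)$ of the third. Hence $r_j$ is computed by an expression $\hat r_j(\zeta)$ with cost $O(m)$ and $O(2^j)$ units.

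Write $t=(t',t'')\in\mathbb R^{\ell_m}\times\mathbb R^m$, and define the violation function
$$P_0(t,\zeta):=2^{1-m}\|z_m-t'\|_1+2\|\hat b-t''\|_1+\sum_{j=1}^m\hat r_j(\zeta)+|z_0-1|.$$
Its cost is $O(m^2)$, and all its terms are nonnegative when $\zeta$ is Boolean.

**Boolean trajectories.** If $s_b=1$, the nominal trajectory with $\hat b=b$ gives $P_0(t^*,\zeta)=0$.

Conversely, suppose that $\zeta$ is Boolean, $\|t-t^*\|_\infty\le1/2$ and $P_0(t,\zeta)<\theta$. For any bit $z$ we have $2|z-t_i|\ge|z-t_i^*|$. Consequently $\hat b=b$, $z_0=1$, and $e_m+\sum_jr_j<\theta$. Lemma 4 gives $|z_0-s_b|=e_0<1$, so $s_b=1$.

**Real trajectories.** Write $P_0=\sum_\nu a_\nu(\langle w_\nu,(t,\zeta)\rangle+\beta_\nu)_+$. Let $w_{\nu i}$ be the coefficient of $\zeta_i$ in $w_\nu$, and put $\mu_i=\sum_\nu|a_\nu||w_{\nu i}|$. Then $P_0$ is $\mu_i$-Lipschitz in $\zeta_i$, and $\sum_i\mu_i\le\operatorname{cost}(P_0)$.

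The function
$$\operatorname{dist}(\xi,\{0,1\})=|\xi|+|\xi-1|-|\xi-\tfrac12|-\tfrac12$$
has depth two and cost at most $10$. Therefore
$$P(t,\zeta):=P_0(t,\zeta)+\sum_i\mu_i\operatorname{dist}(\zeta_i,\{0,1\})$$
has cost $O(m^2)$ and $O(2^m)$ units. It agrees with $P_0$ on Boolean $\zeta$. Moreover, $P(t,\zeta)\ge P_0(t,\bar\zeta)$, where $\bar\zeta$ is a nearest Boolean vector.

Set $Q=2P/\theta-1$, which has cost $O(m^4)$. Claims 1 and 2 follow from the Boolean case. Claim 3 holds because the term $|z_0-1|$ equals one at $\zeta=0$. ∎

### A.7 Proof of Theorem 1

The upper bound follows from (2) and (3). For the lower bound we use four properties of expressions, each of which follows by induction on depth.

- **(E1)** An expression of cost $A$ is $A$-Lipschitz in $\ell_\infty$.
- **(E2)** Depth can be increased by any amount while at most doubling the cost. Write $g=(g)_+-(-g)_+$ and repeat the ReLU.
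- **(E3)** Substituting depth-$l'$ expressions of cost at most $A'$, where $A'\ge1$, into a depth-$l$ expression of cost $A$ gives depth $l+l'-1$ and cost at most $AA'$.
- **(E4)** If $g$ has $d-1$ variables, depth at most $L$ and cost at most $A$, then some $f\in\mathcal F_L$ satisfies $f(x_0,x)=x_0\,g(x/x_0)/(2A)$ for all $x_0>0$. Apply (E2), replace each constant $\beta$ by $\beta x_0$, and normalize each unit by its cost.

**From shattering to complexity.** Suppose that robust margins realize every sign pattern on $N$ examples, with absolute value at least $\gamma$. Take $N'=\min\{N,n\}$ of these examples and repeat each at least $\lfloor n/N'\rfloor$ times. Choose the pattern that agrees with the sum of the Rademacher signs in each group. Khintchine's inequality gives
$$\mathcal R_n\ge\tfrac12\gamma\min\{1,\sqrt{N/n}\}.\tag{8}$$

The functions $\pm x_1/2\in\mathcal F_L$, at an example with $x_1=1$, show that $\mathcal R_n\ge c/\sqrt n$ for every $U$. This proves the theorem when $d\le120\log_2n$. Assume from now on that $d>120\log_2n$, and put
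$$m=\big\lfloor\log_2\min\{d/30,\,4n\}\big\rfloor.$$
Then $2\le m\le C\log n$ and $2^m\ge\min\{d/60,n\}$.

**Selecting a table.** We need points $\phi_1,\dots,\phi_K$, with at most $d/2$ coordinates in $[-1,1]$, such that every Boolean function on them is computed by an expression of depth at most $L-1$ and cost at most $1/(6\varepsilon)$. For $K=1$, constants suffice.

For $K=2^\kappa$, identify $[K]$ with $\{0,1\}^\kappa$. A Boolean function $T$ has a Fourier expansion $T=\sum_J\hat T(J)\chi_J$, and Parseval's identity gives $\sum_J|\hat T(J)|\le\sqrt K$.

- If $L=2$, take $\phi_a=(\chi_J(a))_J\in\{\pm1\}^K$. Then $T$ is linear in $\phi_a$, with cost at most $\sqrt K$. We may therefore take $K\ge c\min\{d,\varepsilon^{-2}\}$.
- If $L\ge3$, take $\phi_a=a$, with $\kappa\le\log_2n$. By (7), each $\chi_J$ has depth two and cost at most $9\kappa^2$. So $T$ has cost at most $9\kappa^2\sqrt K$, and we may take $K\ge c\min\{n,\varepsilon^{-2}/\log^4n\}$. We use $K=1$ if no $\kappa\ge1$ qualifies.

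**The shattered examples.** For $a\in[K]$ and $b\in\{0,1\}^m$, take label $+1$ and input
$$x_{a,b}=(1,\ \phi_a,\ b,\ 0).$$
The last block has room for $\zeta$, since $1+m+13\cdot2^m\le d/2$.

Let $s^{(1)},\dots,s^{(K)}$ be arbitrary tables. Choose expressions $T_i$ as above with $T_i(\phi_a)=E_m(s^{(a)})_i$ for all $a$, and define
$$g(\phi,\beta,\xi):=Q\big((T_1(\phi),\dots,T_{\ell_m}(\phi),\beta),\ \xi/\varepsilon\big).$$
By (E2) and (E3), $g$ has depth at most $L$ and cost at most $A:=Cm^4/\varepsilon$. Let $f\in\mathcal F_L$ be the network given by (E4).

Suppose that $s^{(a)}_b=1$. The attacker writes $\varepsilon\zeta$ into the last block, with $\zeta$ from Lemma 5(1), and changes nothing else. Hence $\tilde f(x_{a,b},1)\le-1/(2A)$.

Suppose that $s^{(a)}_b=0$. Under any attack, $x_0\ge5/6$. After division by $x_0$, each coordinate is within $2\varepsilon/(1-\varepsilon)\le3\varepsilon$ of its nominal value. By (E1), the first argument of $Q$ is then within $1/2$ of $(E_m(s^{(a)}),b)$. Lemma 5(2) gives $\tilde f(x_{a,b},1)\ge5/(12A)$.

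Thus (8) applies with $N=K2^m$ and $\gamma=c\varepsilon/m^4$. We have
$$N\ge c\min\{n,\ d^2,\ d\varepsilon^{-2}\}\quad(L=2),\qquad N\ge c\min\{n,\ d\varepsilon^{-2}/\log^4n\}\quad(L\ge3).$$
Substituting into (8) and combining with $\mathcal R_n\ge c/\sqrt n$ proves the theorem. ∎

### A.8 Proof of Theorem 2

The upper bound is (2). For the lower bound, fix $\gamma>0$ and put $v=v_U(\gamma)$. It suffices to show that
$$\mathcal R_n\ge c\min\{\gamma,\sqrt{v/n}\}/\log^6n.$$
If $v\le120\log_2n$, this follows from $\mathcal R_n\ge c/\sqrt n$.

Otherwise, work within a $\gamma$-shattered set of $v$ coordinates, with levels $\alpha_i$. Note that $\gamma\le1/6$ and $|\alpha_i|\le1/6$. Choose $m$ as in Section A.7, with $v$ in place of $d$. Let $K=2^\kappa$ be the largest power of two not exceeding $\min\{n,\gamma^{-2}\}$.

The example indexed by $(a,b)\in\{0,1\}^\kappa\times\{0,1\}^m$ has label $+1$. Its input has $x_0=1$, the bits of $a$ and $b$ written as $\pm1$, and the value $-\alpha_i$ in each coordinate reserved for $\zeta$. All other coordinates are zero.

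Let $\pi(\xi)=(\xi)_+-(\xi-1)_+$. Under every attack, $x_0\in[\frac56,\frac76]$, so $\pi(2x_i/x_0)$ recovers each bit of $a$ and $b$ exactly. On the reserved coordinates, put $\zeta_i=\pi(2x_i/(\gamma x_0))$. By shattering, the attacker can produce every Boolean $\zeta$.

Given arbitrary tables $s^{(a)}$, feed the recovered $a$ into the depth-two Fourier expressions for the bits of $E_m(s^{(a)})$. Feed the result, together with $b$ and $\zeta$, into $Q$. By (E2) and (E3), this expression in $x/x_0$ has depth four and cost at most
$$Cm^4\big(\kappa^2\sqrt K+1/\gamma\big)\le C\gamma^{-1}\log^6n.$$

By (E4) and Lemma 5, robust margins realize every sign pattern on $K2^m\ge c\min\{n,v/\gamma^2\}$ examples, with absolute value at least $c\gamma/\log^6n$. Inequality (8) completes the proof. ∎

### A.9 Proof of Corollary 1

Use the construction of Section A.7 with $K=1$, constant expressions $T_i$, and $m=\lfloor\log_2(d/30)\rfloor$. Let the distribution be uniform on the $2^m\ge d/60$ inputs $(1,b,0)$, all with label $+1$. The linear function $x_0$ classifies them robustly.

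Given a sample, put $s_b=0$ if $b$ occurs in it and $s_b=1$ otherwise. The resulting network has $O(d)$ hidden units and robust margin at least $c\varepsilon/m^4$ on the sample. Its robust margin is negative at every unseen input, and these have total probability at least $1/2$. By Lemma 5(3), its nominal margin is at least $c\varepsilon/m^4$ on the whole support. ∎
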